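# A Short Proof of Weak Convergence of a Descent Method for Monotone Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence of the descent method of Zhang, Zhao and Wang is derived from one elementary inequality. Under their hypotheses, the iterates converge weakly to a solution (in norm in finite dimensions) if the auxiliary mapping is uniformly continuous on bounded sets and the operator-plus-subgradient values at the iterates are bounded. The last condition can be dropped when the operator and the convex term are defined, with their assumed properties, on the whole space. Examples show that the original statement is false without such qualifications.

**Keywords** Auxiliary problem principle, descent direction, mixed variational inequalities, weak convergence.

## 1 Introduction

The auxiliary problem principle was formulated by Cohen [1] for optimization and was later carried over to variational inequalities [2]. He [3] obtained descent directions for the distance to a solution by adding basic monotonicity inequalities, and Xiu, Wang and Zhang [4] studied related iterations. Zhang, Zhao and Wang [5] used the auxiliary problem to construct a method of this kind for monotone mixed variational inequalities. Their main result, [5, Theorem 3.2], asserts that the iterates converge to a solution in a Hilbert space.

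The proof in [5] reaches the descent property through a chain of estimates involving the Minty form of the problem. It then uses three unproved facts: the directions are bounded, the solution map of the auxiliary problem is continuous, and the iterates have a norm cluster point. Each can fail, and the theorem is false as printed. For related methods, Tseng [6], Bùi and Combettes [7] and Giselsson [8] note that the auxiliary step produces a point in the graph of a monotone operator. They identify weak limits through maximal monotonicity. Their methods use a different direction from that of [5].

In this paper we start from the same observation and record it as one inequality, Lemma 2.1. Three substitutions in it give the descent property, a bound on the residual, and the fact that weak cluster points are solutions. The proof of the main theorem needs neither the Minty form nor maximal monotonicity. It also needs no continuity of the operator, of the convex term, or of the solution map.

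Theorem 3.2 gives weak convergence, and hence the conclusion of [5] in finite dimensions, under two conditions absent from [5]:

- the auxiliary mapping is uniformly continuous on bounded sets;
- the operator-plus-subgradient values at the iterates are bounded.

The rest of the paper concerns the strength of this statement and is not needed for its proof. Theorem 3.3 removes the second condition for continuous data defined on the whole space. Four examples show that neither condition can be deleted in general, that mere continuity does not suffice in the first, and that the convergence need not be in norm.

## 2 Preliminaries

Throughout, $X$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_X$ is the projection onto $X$. The mapping $F:X\to H$ is monotone. The function $\phi:X\to\mathbb R\cup\{+\infty\}$ is proper and convex, and is extended by $+\infty$ outside $X$. We write $X^*$ for the set of $x^*\in X$ satisfying the mixed variational inequality

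$$\langle F(x^*),y-x^*\rangle+\phi(y)-\phi(x^*)\ge0,\quad\forall y\in X.\tag{2.1}$$

Fix $\lambda>0$ and a mapping $\Gamma:X\to H$ that is strongly monotone with modulus $\beta>0$. As in [5], it is part of the setting that for each $x\in X$ the auxiliary problem

$$\langle\Gamma(\omega(x))-\Gamma(x)+\lambda F(x),y-\omega(x)\rangle+\lambda[\phi(y)-\phi(\omega(x))]\ge0,\quad\forall y\in X,\tag{2.2}$$

has a solution $\omega(x)\in X$, which is then unique. Put $R(x)=x-\omega(x)$. The following hypotheses of [5] are always in force.

**(H₁)** $X^*\neq\emptyset$.

**(H₂)** There is $\alpha\in(0,\beta)$ such that $\lambda\|F(x)-F(\omega(x))\|\le\alpha\|R(x)\|$ for all $x\in X$.

Set

$$c=\beta-\alpha,\qquad A=\lambda(F+\partial\phi),\qquad u(x)=\Gamma(x)-\Gamma(\omega(x))-\lambda[F(x)-F(\omega(x))].$$

The operator $A$ is monotone. By the definition of a subgradient, (2.1) reads $0\in A(x^*)$ and (2.2) reads

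$$u(x)\in A(\omega(x)).\tag{2.3}$$

This is the observation used in [6–8]; see [7, Proposition 3.10]. In particular, if $R(x)=0$, then $u(x)=0$ and so $x\in X^*$.

**Lemma 2.1** *For all $x,y\in X$ and $a\in A(y)$,*

$$c\|R(x)\|^2\le\langle u(x),x-y\rangle+\langle a,y-\omega(x)\rangle.\tag{2.4}$$

*Proof* The right side equals $\langle u(x),R(x)\rangle+\langle u(x)-a,\omega(x)-y\rangle$. The first term is at least $c\|R(x)\|^2$ by the strong monotonicity of $\Gamma$ and (H₂). The second is nonnegative by (2.3) and the monotonicity of $A$. ∎

## 3 Main Results

For $x\in X$ and $\gamma(x)\in\partial\phi(x)$, the direction used in [5] is

$$d(x)=\Gamma(x)-\Gamma(\omega(x))+\lambda[F(\omega(x))+\gamma(x)].$$

It splits as

$$d(x)=u(x)+v(x),\qquad v(x)=\lambda[F(x)+\gamma(x)]\in A(x).$$

**Proposition 3.1** *For every $x^*\in X^*$, we have $\langle d(x),x-x^*\rangle\ge c\|R(x)\|^2$.*

*Proof* Take $(y,a)=(x^*,0)$ in (2.4) and add $\langle v(x),x-x^*\rangle\ge0$, which holds because $A$ is monotone. ∎

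Thus $d(x)\ne0$ whenever $R(x)\ne0$. Here is the method of [5], with zero stopping tolerance.

**Algorithm 3.1**

**Step 0** Choose $x^0\in X$ and $\delta\in(0,2)$, and let $k=0$.

**Step 1** Compute $w^k=\omega(x^k)$ and $r_k=\|x^k-w^k\|$.

**Step 2** If $r_k=0$, stop. Otherwise choose $\gamma(x^k)\in\partial\phi(x^k)$ and form $d^k=d(x^k)$.

**Step 3** Put $t_k=cr_k^2/\|d^k\|^2$ and $x^{k+1}=P_X[x^k-\delta t_kd^k]$. Increase $k$ by one and return to Step 1.

As in [5], the subgradients in Step 2 are supposed to exist. If the algorithm stops, it has found a solution, so we consider infinite sequences. Write $u^k=u(x^k)$ and $v^k=v(x^k)$. The next result is the usual Fejér estimate, also used in [5].

**Theorem 3.1** *For every $x^*\in X^*$, the sequence $\|x^k-x^*\|$ is nonincreasing. In particular, $\{x^k\}$ is bounded. Moreover,*

$$\sum_k\frac{c^2r_k^4}{\|d^k\|^2}\le\sum_kt_k\langle d^k,x^k-x^*\rangle<\infty.\tag{3.1}$$

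*Proof* By Proposition 3.1, $t_k\|d^k\|^2=cr_k^2\le\langle d^k,x^k-x^*\rangle$. This gives the first inequality in (3.1), and also

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*-\delta t_kd^k\|^2\le\|x^k-x^*\|^2-\delta(2-\delta)t_k\langle d^k,x^k-x^*\rangle.$$

Sum over $k$. ∎

For convergence we use two further conditions.

**(H₃)** $\Gamma$ is uniformly continuous on bounded subsets of $X$.

**(H₄)** The sequence $\{F(x^k)+\gamma(x^k)\}$ is bounded.

Since $X$ is convex, (H₃) makes $\Gamma$ bounded on bounded sets: divide each segment into a fixed number of short pieces.

**Theorem 3.2** *Under* (H₁)–(H₄), *the sequence $\{x^k\}$ converges weakly to a solution of (2.1). It converges in norm if it has a norm cluster point, in particular if $\dim H<\infty$.*

*Proof* Taking $x=y=x^k$ and $a=v^k$ in (2.4) gives $cr_k\le\|v^k\|$, so $\{w^k\}$ is bounded. Since

$$\|u^k\|\le\|\Gamma(x^k)-\Gamma(w^k)\|+\alpha r_k,\tag{3.2}$$

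the sequence $d^k=u^k+v^k$ is bounded. Hence $r_k\to0$ by (3.1), and then $u^k\to0$ by (3.2) and (H₃).

Let $\bar x$ be the weak limit of a subsequence of the bounded sequence $\{x^k\}$. Then $\bar x\in X$, and $w^k\rightharpoonup\bar x$ along that subsequence. Taking $x=\bar x$ and $(y,a)=(w^k,u^k)$ in (2.4) gives

$$c\|R(\bar x)\|^2\le\langle u(\bar x),\bar x-w^k\rangle+\langle u^k,w^k-\omega(\bar x)\rangle.\tag{3.3}$$

The right side tends to zero along the subsequence, so $\bar x\in X^*$.

We finish with Opial's argument [9]. If $p$ and $q$ are weak cluster points, then $\|x^k-p\|^2-\|x^k-q\|^2$ converges by Theorem 3.1. So $\langle x^k,p-q\rangle$ converges, whence $\langle p,p-q\rangle=\langle q,p-q\rangle$ and $p=q$. Thus $x^k\rightharpoonup\bar x$. If a subsequence converges in norm, then the nonincreasing sequence $\|x^k-\bar x\|$ tends to zero. ∎

**Remark 3.1** In (3.3), the mappings $u$ and $\omega$ are evaluated at $\bar x$ itself, so no continuity is needed to pass to the limit. Testing monotonicity at a resolvent point in this way is the idea behind the easy direction of Minty's theorem [10].

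**Remark 3.2** In finite dimensions with $F$ continuous, (H₃) says only that $\Gamma$ is continuous, and (H₄) only that the chosen subgradients are bounded. No case covered by the argument of [5] is lost in other spaces either. If its three unproved facts are granted, then (3.1) gives $r_k\to0$, so $R$ vanishes at the norm cluster point, and Theorem 3.1 gives norm convergence to that point.

The proof of the main theorem is now complete. We next show that (H₄) is unnecessary for data defined on all of $H$, even if they are unbounded on bounded sets.

**Theorem 3.3** *Assume* (H₁)–(H₃). *Suppose that $F$ is continuous and monotone on $H$, that $\phi$ agrees on $X$ with a continuous convex function $\psi:H\to\mathbb R$, and that $\gamma(x^k)\in\partial\psi(x^k)$. Then the conclusions of Theorem 3.2 hold.*

*Proof* Fix $x^*\in X^*$. By (2.3), strong monotonicity and (H₂),

$$0\le\langle u^k,w^k-x^*\rangle\le\big(\|\Gamma(x^k)-\Gamma(x^*)\|+\alpha r_k-\beta\|w^k-x^*\|\big)\|w^k-x^*\|.$$

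Since $r_k\le\|x^k-x^*\|+\|w^k-x^*\|$ and $\alpha<\beta$, the sequence $\{w^k\}$ is bounded. By (3.2), so is $\{u^k\}$.

We use a standard interior estimate (compare [11]). The operator $B=\lambda(F+\partial\psi)$ is monotone, locally bounded and nonempty-valued. Choose $\rho>0$ such that $B$ is bounded on the closed ball of radius $\rho$ about $x^*$. For $\|e\|\le1$ and $b\in B(x^*+\rho e)$, we have $\langle v^k-b,x^k-x^*-\rho e\rangle\ge0$. Taking the supremum over $e$ shows that $\rho\|v^k\|-\langle v^k,x^k-x^*\rangle$ is bounded above. As $\{u^k\}$ is bounded, there is $C>0$ such that

$$\rho\|d^k\|\le\langle d^k,x^k-x^*\rangle+C\quad\text{for all }k.$$

Let $K=\{k:\rho\|d^k\|\le2C\}$. By (3.1),

$$\sum_{k\notin K}\|x^{k+1}-x^k\|\le\delta\sum_{k\notin K}t_k\|d^k\|\le\frac{2\delta}{\rho}\sum_kt_k\langle d^k,x^k-x^*\rangle<\infty.$$

If $K$ is finite, then $\{x^k\}$ converges in norm, and (H₄) follows from the local boundedness of $B$.

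Otherwise, $r_k\to0$ and $u^k\to0$ along $K$, by (3.1) and (3.2). Let $k'$ be the least element of $K$ with $k'\ge k$. Then $x^{k'}-x^k\to0$, so every weak cluster point of $\{x^k\}$ is a weak limit along indices in $K$. It is a solution by (3.3), and the proof ends as before. ∎

The following examples show why the statement in [5] has to be qualified. In all of them $\lambda=\delta=\beta=1$ and $\alpha=1/2$. The mapping $F$ is monotone and $\frac12$-Lipschitz on $H$, the function $\phi$ is convex and continuous on $X$, and $X^*\ne\emptyset$. Thus every hypothesis stated in [5] holds.

**Example 3.1** (Condition (H₄) cannot be deleted from Theorem 3.2.) Let $H=\mathbb R^2$, $X=\mathbb R\times\{0\}$, $\phi=0$ on $X$, $\Gamma=I$ and $F(x)=x/2$. Then $X^*=\{0\}$, $\omega(x)=x/2$ and $\partial\phi(x)=\{0\}\times\mathbb R$.

Write $x^k=(\xi_k,0)$, and choose $\xi_0=1$ and $\gamma(x^k)=(0,2^k\xi_k)$. Then $d^k=\xi_k(3/4,2^k)$, $t_k\le4^{-k}/8$ and $\xi_{k+1}=(1-3t_k/4)\xi_k$. Hence $\xi_k\ge1-\frac34\sum_jt_j\ge7/8$ for all $k$.

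**Example 3.2** (Condition (H₃) cannot be deleted.) Let $H=\mathbb R$, $X=[-1,1]$, $F=0$ and $\phi(x)=\max\{x,2x\}$, so that $X^*=\{-1\}$. Let $\Gamma(x)=x$ for $x\le0$ and $\Gamma(x)=x+1$ for $x>0$. Then $\omega=-1$ on $[-1,0]$ and $\omega=0$ on $(0,1]$. With $x^0=1$ and $\gamma(x^k)=2$,

$$x^{k+1}=x^k-\frac{(x^k)^2}{2(x^k+3)},$$

so all iterates are positive.

**Example 3.3** (Norm convergence can fail under (H₁)–(H₄).) We follow Genel and Lindenstrauss [12] and especially Bauschke and Tung [13] in extending an operator prescribed along a noncompact path. Comparison of the iterates with a continuous trajectory is as in Güler [14].

Let $X=H=L^2(0,\infty)$, $\phi=0$ and $\Gamma=I$. For $s\ge1$, let $y(s)$ be the function $\xi\mapsto\sqrt{2s}\,e^{-s\xi}$. Direct computation gives

$$\langle y(s),y(t)\rangle=\frac{2\sqrt{st}}{s+t}=\Big(1-\frac{(s-t)^2}{(s+t)^2}\Big)^{1/2},\qquad\|y''(s)\|=\frac{\|y''(1)\|}{s^2}.$$

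So $\|y(s)\|=1$, and $\|y(s+h)-y(t+h)\|^2$ is nonincreasing in $h$. Differentiation shows that $\{(y(s),-y'(s)):s\ge1\}\cup\{(0,0)\}$ is a monotone set. Let $M$ be a maximal monotone extension of it. By Minty's theorem [10], $J=(I+M)^{-1}$ is defined on all of $H$, and both $J$ and $I-J$ are monotone and nonexpansive.

Take $F=(I-J)/2$. Then $F(0)=0$, $R=F$, and $\omega=(I+J)/2$ is nonexpansive. Also $d(x)=F(x)+F(\omega(x))=x-\omega(\omega(x))$, and $\frac32\|R(x)\|\le\|d(x)\|\le\frac52\|R(x)\|$. Therefore

$$x^{k+1}=T_kx^k,\qquad T_k=(1-t_k)I+t_k\,\omega\circ\omega,\qquad \tfrac2{25}\le t_k\le\tfrac29,$$

and each $T_k$ is nonexpansive. If the algorithm stops, continue this recursion with $t_k=1/10$, which keeps the sequence constant.

By construction, $J(y(s+1)-y'(s+1))=y(s+1)$. Taylor's formula thus gives $Jy(s)=y(s+1)+O(s^{-2})$. It also gives

$$(1-t)y(s)+ty(s+1)=y(s+t)+O(ts^{-2})$$

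uniformly for $t\in[0,1]$. Hence $\omega(y(s))=y(s+\frac12)+O(s^{-2})$, and then $\|T_ky(s)-y(s+t_k)\|\le Ct_ks^{-2}$ with an absolute constant $C$.

Start at $x^0=y(s_0)$ and put $s_{k+1}=s_k+t_k$. For large $s_0$,

$$\|x^k-y(s_k)\|\le C\sum_{j<k}\frac{t_j}{s_j^2}\le2C\sum_{j<k}\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\le\frac{2C}{s_0}\le\frac14.\tag{3.4}$$

Since $s_l\to\infty$, we have $\|y(s_k)-y(s_l)\|\to\sqrt2$ as $l\to\infty$, for each $k$. So $\{x^k\}$ is not a Cauchy sequence, and the algorithm neither stops nor converges in norm.

**Example 3.4** (In infinite dimensions, continuity of $\Gamma$ cannot replace (H₃).) Regard $X=H=\mathbb C\times L^2((0,1);\mathbb C)$ as a real Hilbert space. Let

$$\phi=0,\qquad F(a,f)=\tfrac i2(a,\xi f),\qquad y(s)=(e^{-is},e^{-is\xi}),$$

where $\xi$ is the variable in $(0,1)$. Then $F$ is skew and $X^*=\{0\}$. The isometry $e^{-2tF}$ maps $y(s)$ to $y(s+t)$.

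Fix an orthonormal basis of $L^2$, and let $Q_n(a,f)$ be $f$ with its first $n$ coefficients removed. By the Riemann–Lebesgue lemma, there are $2<\sigma_1<\sigma_2<\cdots$ tending to infinity such that $\|Q_ny(s)\|\ge0.9$ for $s\ge\sigma_n$. Define

$$g_n(x)=\|Q_nx\|^2+\frac{\|x\|^2}{n}-\frac18,\qquad\Gamma=I+\sum_{n\ge1}10n\sigma_{n+1}^2\,\nabla\big(\max\{g_n,0\}^2\big).$$

Each summand is continuous and monotone, and all but finitely many vanish on any given ball of radius $1/4$. So $\Gamma$ is continuous and strongly monotone with modulus $1$. Such a mapping is a bijection of $H$ with Lipschitz inverse [10]. Hence $\omega=\Gamma^{-1}\circ(\Gamma-F)$ exists and is continuous.

For $s\in[\sigma_n,\sigma_{n+1}]$, we have $g_n\ge0.03$ on the ball of radius $1/2$ about $y(s)$. There the Hessian of $g_n^2$ is at least $(0.12/n)I$, so $\Gamma$ is strongly monotone with modulus $s^2$ on that ball.

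Now let $s\ge\sigma_1$ and $\|x-y(s)\|\le1/4$. Then $3/8\le\|F(x)\|\le1$, and so $r=\|R(x)\|>0$. Put $e=R(x)/r$ and $m=\min\{r,1/4\}$. We have

$$s^2m\le\langle\Gamma(x)-\Gamma(x-me),e\rangle\le\langle\Gamma(x)-\Gamma(\omega(x)),e\rangle=\langle F(x),e\rangle\le1.$$

As $s>2$, this gives $r\le s^{-2}$. The direction $d(x)=2F(x)-F(R(x))$ has norm at least $1/2$, so the step size satisfies $t\le2s^{-4}$. Consequently $x-td(x)=e^{-2tF}x+O(ts^{-2})$, with an absolute constant.

Start at $x^0=y(s_0)$ with $s_0$ large, and put $s_{k+1}=s_k+t_k$. Induction gives (3.4) again. The first component of every iterate therefore has modulus at least $3/4$, and no weak cluster point is a solution.

## 4 Conclusions

Inequality (2.4), together with the standard Fejér and Opial arguments, gives the whole convergence proof for the method of [5]. Under (H₁)–(H₄), the iterates converge weakly to a solution, and in norm in finite dimensions. Condition (H₄) is unnecessary for the globally defined continuous data of Theorem 3.3. The unqualified statement of [5] is false, as Examples 3.1–3.4 show.

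## References

[1] Cohen G, Auxiliary problem principle and decomposition of optimization problems, *Journal of Optimization Theory and Applications*, 1980, **32**(3): 277–305.

[2] Cohen G, Auxiliary problem principle extended to variational inequalities, *Journal of Optimization Theory and Applications*, 1988, **59**(2): 325–333.

[3] He B S, A class of projection and contraction methods for monotone variational inequalities, *Applied Mathematics and Optimization*, 1997, **35**(1): 69–76.

[4] Xiu N H, Wang Y J, and Zhang X S, Modified fixed-point equations and related iterative methods for variational inequalities, *Computers and Mathematics with Applications*, 2004, **47**(6–7): 913–920.

[5] Zhang J H, Zhao Y X, and Wang S Y, A descent method for mixed variational inequalities, *Journal of Systems Science and Complexity*, 2015, DOI: 10.1007/s11424-015-3036-1.

[6] Tseng P, A modified forward-backward splitting method for maximal monotone mappings, *SIAM Journal on Control and Optimization*, 2000, **38**(2): 431–446.

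[7] Bùi M N and Combettes P L, Warped proximal iterations for monotone inclusions, *Journal of Mathematical Analysis and Applications*, 2020, **491**(1): 124315; arXiv:1908.07077.

[8] Giselsson P, Nonlinear forward-backward splitting with projection correction, *SIAM Journal on Optimization*, 2021, **31**(3): 2199–2226; arXiv:1908.07449.

[9] Opial Z, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bulletin of the American Mathematical Society*, 1967, **73**: 591–597.

[10] Minty G J, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, 1962, **29**: 341–346.

[11] Brézis H, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[12] Genel A and Lindenstrauss J, An example concerning fixed points, *Israel Journal of Mathematics*, 1975, **22**: 81–86.

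[13] Bauschke H H and Tung T T, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

[14] Güler O, On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization*, 1991, **29**(2): 403–419.
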